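# THE SHARP INTERVAL OF MINIMAL PERIODS FOR CONVEX POTENTIALS SUBQUADRATIC AT THE ORIGIN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider Newton's equation in $R^n$ with a nonnegative, superlinear, convex $C^1$ potential $V$ that vanishes only at $0$ and satisfies $V(x)/|x|^2\to\infty$ as $x\to0$. Under a stronger lower bound, of power type, Clarke proved that all numbers in an explicit interval $(0,T_1)$ are minimal periods. We find the largest factor by which this interval can be lengthened for the whole class. It is $2\pi$ for $n=1$ and $8\sqrt{2\sqrt3-3}$ for every $n\ge2$. For $n\geq 2$ our examples exceed $|x|^2$ at the origin only by a logarithmic factor. Under the power bound itself, we show that beyond the same threshold all of Clarke's minimization problems may lack solutions.

**1. Introduction.** One of the basic questions about Newton's equation

$$\ddot x=-\nabla V(x),\qquad x\in R^n, \tag{N}$$

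is which numbers are minimal periods of its solutions. For convex systems, growth conditions at both the origin and infinity can force every positive number to occur; see Clarke and Ekeland [**3**] for the subquadratic case and Ekeland and Hofer [**4**] for the superquadratic one. Clarke [**2**] found that an interval of minimal periods can be obtained from the behaviour of $V$ at the origin and an upper bound on a single ball.

To state his result we adopt his *basic hypotheses*: $V$ is $C^1$, convex and nonnegative, it vanishes only at $0$, and $V(x)/|x|\to\infty$ as $|x|\to\infty$. Put

$$v(\gamma):=\max_{|x|\le\gamma}V(x),\qquad T_1:=\sup_{\gamma,\alpha>0}\frac{\gamma\alpha}{v(\gamma)+\alpha^2/2}=\sup_{\gamma>0}\frac{\gamma}{\sqrt{2v(\gamma)}}.$$

Theorem 1.2 of [**2**] says that each $T\in(0,T_1)$ is a minimal period of (N), provided that for some positive $a$ and $\lambda$

$$V(x)\ge a|x|^{2-\lambda}\quad\text{near }0. \tag{V$_0$}$$

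The solution comes from the problem $P_T^\gamma$ of minimizing the dual action

$$J_T(x,p):=\int_0^T\{\langle\dot p,x\rangle+V^*(-\dot p)+|\dot x|^2/2\}\,dt$$

among $C^1$ arcs that vanish at $0$ and $T$ and satisfy $|x(t)|<\gamma$. Here $V^*$ is the convex conjugate of $V$.

How much longer can the interval be? The oscillator $V=|x|^2/2$ has $T_1=1$ and period $2\pi$, which suggests the factor $2\pi$. We shall answer the question for the usual subquadratic condition

$$\lim_{x\to0}V(x)/|x|^2=\infty, \tag{V$_1$}$$

which is weaker than (V$_0$). In this class the oscillator gives the right answer only in dimension one. Set

$$\kappa:=8\sqrt{2\sqrt3-3}\approx5.45,\qquad \kappa_1:=2\pi,\qquad \kappa_n:=\kappa\quad(n\ge2).$$

THEOREM 1.1. *Let $V$ satisfy the basic hypotheses and* (V$_1$). *Then every $T\in(0,\kappa_nT_1)$ is the minimal period of a solution of* (N) *with $\dot x(0)=0$.*

THEOREM 1.2. *Let $n\ge1$ and $c>\kappa_n$. There is a potential $V$ on $R^n$, satisfying the basic hypotheses and* (V$_1$), *for which some nonempty open subinterval of $(0,cT_1)$ contains no minimal period of any solution of* (N). *One may arrange that $V(x)\ge a|x|^2\log^2|x|$ near $0$, with $a>0$.*

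For $n=1$ the example satisfies (V$_0$). For $n\ge2$ it does not, and we do not know the best constant in the smaller class (V$_0$). A variant of the example shows, however, that the problems $P_T^\gamma$ cannot yield a constant above $\kappa$ in that class.

THEOREM 1.3. *Let $n\ge2$ and $c>\kappa$. There are a potential satisfying the basic hypotheses and* (V$_0$), *and a number $T\in(0,cT_1)$, such that $P_T^\gamma$ has no solution for any $\gamma\in(0,\infty]$.*

The closest later work known to us is that of Neduv [**8**] and its version for brake orbits by Jin and Lu [**5**]. For $C^2$ Hamiltonians with positive definite Hessian, they obtain minimal periods from the dependence of a symplectic capacity of $\{H<E\}$ on $E$. Our estimate (2.1) plays the part of a lower bound for such a capacity, so Theorem 1.1 is related to their results, although its proof is direct. Zevin [**10**] treats prescribed minimal periods for analytic Hamiltonians by continuation.

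The main contribution here is Theorem 1.2, in which all solutions must be excluded, whatever their size, symmetry or Morse index. Two constructions are combined. In the first, $V$ depends very slowly on all coordinates but one. A periodic solution then behaves like a one-dimensional oscillation in a potential that changes with the energy, and this defeats the argument that gives $2\pi$ for $n=1$. The second construction produces (V$_1$) in the slow directions. Their frequencies must cross $2\pi/T$, and we make each crossing occur at a $1:2$ resonance, where no solution of minimal period $T$ appears. The role of period doubling in the continuation of periodic orbits is familiar from Alexander and Yorke [**1**] and Mallet-Paret and Yorke [**7**].

The existence results are in §2. The two constructions occupy §§3 and 4, and the theorems are proved in §5.

**2. Existence of local minima.** In this section $V$ satisfies the basic hypotheses and (V$_1$).

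2.1. *A constraint on the length.* As in [**2**], we minimize under a constraint and show that it is inactive. We constrain the length of a half-orbit.

PROPOSITION 2.1. *If $0<T<\kappa\gamma/\sqrt{2v(\gamma)}$, then* (N) *has an even solution of minimal period $T$.*

PROOF. Rescale space and time so that $\gamma=1$ and $v(1)=1/2$. Then $T<\kappa$, and by convexity $V(x)\le|x|/2$ for $|x|\le1$. Let $L:=T/2$, and for $x\in H^1([0,L],R^n)$ put

$$\ell(x):=\int_0^L|\dot x|\,dt,\qquad \Phi(x):=\min_{b\in R^n}\int_0^LV(x+b)\,dt,\qquad I(x):=\frac12\int_0^L|\dot x|^2dt-\Phi(x).$$

These are unchanged when a constant is added to $x$, and $\Phi$ is continuous for uniform convergence.

Suppose $\ell(x)\le2$. Let $t_0$ divide the length in half, and set $\zeta(t):=\int_{t_0}^t|\dot x|$. Then $|x(t)-x(t_0)|\le|\zeta(t)|\le1$, so $\Phi(x)\le\frac12\int|\zeta|\le L/2$. The direct method therefore gives a minimizer of $I$ on $\{\ell\le2\}$.

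Let $u:=2/\sqrt3$. Since $\sqrt u=(1+\sqrt3)\sqrt{u-1}$, we have $\frac43(u^{3/2}-(u-1)^{3/2})=u\kappa/4$. If $\ell(x)=2$, then $\zeta$ runs from $-1$ to $1$, and

$$I(x)\ge\frac12\int_0^L(\dot\zeta^2-|\zeta|)\,dt\ge\int_0^L\Big(\dot\zeta\sqrt{u-|\zeta|}-\frac u2\Big)dt=\frac{u(\kappa-T)}4>0. \tag{2.1}$$

On the other hand, take $x=e\cos(\pi t/L)$ with $e\ne0$ small. The optimal $b$ tends to $0$ with $e$, by Jensen's inequality. Hence (V$_1$) gives $\Phi(x)/|e|^2\to\infty$, and $I(x)<0$.

Thus the minimizer $x$ has $I(x)<0$ and $\ell(x)<2$. Translate it so that $b=0$ is optimal; then $\int\nabla V(x)=0$. By convexity, $\Phi(x+\xi)\ge\Phi(x)+\int\langle\nabla V(x),\xi\rangle$ for every $\xi\in H^1$. Local minimality now gives $\int\langle\dot x,\dot\xi\rangle=\int\langle\nabla V(x),\xi\rangle$. So $x$ solves (N) with $\dot x(0)=\dot x(L)=0$, and it extends to a nonconstant even solution of period $T$.

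For minimality of the period we adapt the rescaling in [**2**, Proposition 3.6]. If the minimal period is $T/k$, then $x$ is symmetric about each multiple of $L/k$. The arc $y(t):=kx(t/k)$ on $[0,L]$ then has the same length and kinetic integral as $x$, while $\Phi(y)=\Phi(kx)\ge k\Phi(x)$. As $\Phi(x)>0$, this forces $k=1$. □

2.2. *One degree of freedom.* For a function $U(x,s)$ of two real variables, put

$$S(E,s):=\operatorname{area}\{(x,p):p^2/2+U(x,s)\le E\}.$$

We recall a classical fact (cf. [**6**, §49]).

LEMMA 1. *Let $U$ be $C^1$ and convex in $x$, with $U\to\infty$ as $|x|\to\infty$, and let $E>\min_xU(x,s)$. The solutions of $\ddot x=-U_x(x,s)$ of energy $E$ are periodic, with a common minimal period $\tau$. The function $S$ is $C^1$ near $(E,s)$, and*

$$S_E=\tau,\qquad S_s=-\int_0^\tau U_s(x(t),s)\,dt.$$

Indeed, the level set of $H=p^2/2+U$ is a regular closed convex curve, traversed with speed $|\nabla_{x,p}H|$. By the implicit function theorem its polar radius about an interior point is $C^1$ in $(E,s)$. Its normal displacement is $(dE-U_s\,ds)/|\nabla_{x,p}H|$, and integration along the curve gives the formulas.

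PROPOSITION 2.2. *If $n=1$ and $0<T<2\pi\gamma/\sqrt{2v(\gamma)}$, then $T$ is a minimal period of* (N).

PROOF. We use Abel's relation between period and width [**6**, §12]. The period $\tau(E)$ is continuous by Lemma 1, and it takes arbitrarily small values by Proposition 2.1. If it omits $T$, then $\tau<T$ everywhere. With $v=v(\gamma)$ and $H=p^2/2+V$, this gives

$$2\pi\gamma\le\pi\,|\{V<v\}|=\iint_{H<v}\frac{dx\,dp}{\sqrt{2(v-H)}}=\int_0^v\frac{\tau(E)\,dE}{\sqrt{2(v-E)}}\le T\sqrt{2v},$$

a contradiction. □

**3. Balanced oscillations.** Let $U(x,s)$ be jointly convex and coercive, and write $M(E):=\max_sS(E,s)$. By the Brunn–Minkowski inequality [**9**], $\sqrt S$ is concave on the set of $(E,s)$ for which the section is nonempty.

When $U$ is $C^1$, a *balanced oscillation* of $U$ is a constant $s$ together with a nonconstant periodic solution of $\ddot x=-U_x(x,s)$ along which $U_s$ has mean zero. These will be the limits of periodic solutions when $s$ is made slow. By Lemma 1 and concavity, a balanced oscillation of energy $E$ has $S(E,s)=M(E)$, and its minimal period $\tau$ satisfies

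$$\sqrt{M(E')}\le\sqrt{M(E)}+\frac{\tau\,(E'-E)}{2\sqrt{M(E)}}\qquad\text{for all }E'>\min U. \tag{3.1}$$

We therefore look for a potential for which $M$ is linear.

3.1. *A potential with walls.* For real $x$ and $\eta$ define

$$h(x,\eta):=\max_{|P|\le1}\{Px-\eta P^2/2\}=\begin{cases}x^2/(2\eta)&\text{if }|x|<\eta,\\ |x|-\eta/2&\text{otherwise.}\end{cases}$$

This function is nonnegative, increasing in $|x|$ and nonincreasing in $\eta$. For $x>0$ it is $C^1$, with gradient $(P,-P^2/2)$, where $P>0$ is the maximizer. Set

$$s_1:=4/\pi^2,\qquad s_2:=1/2+1/\sqrt3,\qquad\text{so that}\quad\kappa=4\sqrt{2/s_2}. \tag{3.2}$$

PROPOSITION 3.1. *There is a concave $C^1$ function $\eta(s)$ on $R$ with the following properties. It equals $s_1$ for $s\le s_1$, it is smooth with $\eta'<0$ on $(s_1,s_2)$, and it equals $1/3-(s-1/2)^2$ for $s\ge s_2$. The convex potential*

$$U_0(x,s):=h(x,\eta(s))\ \text{ if }|x|\le s,\qquad U_0(x,s):=+\infty\ \text{ otherwise},$$

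*has $M(E)=4E$ for every $E>0$.*

Note that $\eta(s_2)=0$. The section of $U_0$ at $s_2$ is thus $|x|$ between two walls, which up to scale is the extremal potential behind (2.1).

PROOF. For the moment regard $\eta$, $s>0$ and $E>h(s,\eta)$ as independent. Consider the motion of energy $E$ in the potential $h(\cdot,\eta)$, from $x=0$ to $x=s$. Its action

$$a(E,\eta,s):=\int_0^s\sqrt{2E-2h(x,\eta)}\,dx=\int\dot x^2dt$$

is $C^1$. The derivative $a_E$ is the duration of the motion, $a_s$ is its final speed $\beta$, and $a_\eta=N/2$, where $N:=\int P^2dt$. We shall exhibit a curve of parameters along which

$$a_E=1,\qquad a=E. \tag{3.3}$$

Differentiating the second equation and using the first, we see that along any such curve

$$\beta\,ds+(N/2)\,d\eta=0. \tag{3.4}$$

For $s\ge s_2$ take $\eta=1/3-(s-1/2)^2\le0$ and $E=s^2+1/12$. The speed falls at unit rate from $s+1/2$ to $s-1/2$, and (3.3) follows.

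For the remaining part use a parameter $j\in(0,j_2)$, where $j_2:=(\sqrt3-1)/2$ is the first positive zero of $D:=1-3j+2j^3$. Put

$$\zeta:=\sqrt{3j/D},\quad\varphi:=\operatorname{arccot}\zeta,\quad r:=\frac1{\varphi+(1-j)\zeta},\quad q:=r\zeta,\quad\beta:=jq,$$

$$\eta:=r^2,\qquad s:=r^2+(q^2-\beta^2)/2,\qquad E:=(q^2+r^2)/2.$$

The motion is $x=r^2\sin(t/r)/\sin\varphi$ until the time $r\varphi$, when $x=\eta$ and $\dot x=q$. After that the speed falls at unit rate, and it equals $\beta$ at $x=s$. The duration is $r\varphi+q-\beta=1$. Moreover $a=Er\varphi+r^2q/2+(q^3-\beta^3)/3$, whence

$$a-E=\frac{r^2q}2+\frac{q^3-\beta^3}3-E(q-\beta)=\frac{q\,(3jr^2-Dq^2)}6=0.$$

This proves (3.3).

Next we differentiate in $j$:

$$\frac{d\zeta}{dj}=\frac{\zeta(1-4j^3)}{2jD}>0,\qquad \frac d{dj}\frac1r=\frac{2j(1-j^3)}{1+2j^3}\frac{d\zeta}{dj}-\zeta=\frac{\zeta^3(1-j)^2(1+2j)}{1+2j^3}>0.$$

So $d\eta/dj<0$, and $ds/dj>0$ by (3.4). The triple $(\eta,s,E)$ tends to $(s_1,s_1,s_1/2)$ as $j\to0$, and to $(0,s_2,s_2^2+1/12)$ as $j\to j_2$. Hence $\eta$ is a smooth decreasing function of $s\in(s_1,s_2)$ that joins the two prescribed pieces continuously.

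Integration of $P^2$ along the motion gives

$$\frac N\beta=\frac{\psi(\varphi)}{j\zeta}+\frac1j-1,\qquad\psi(\varphi):=\frac{\varphi-\sin\varphi\cos\varphi}{2\sin^2\varphi}.$$

Here $\psi'=(\sin\varphi-\varphi\cos\varphi)/\sin^3\varphi>0$. Thus $N/\beta$ decreases from $\infty$ to $\sqrt3$ as $j$ increases. By (3.4), $\eta'(s)=-2\beta/N$ decreases from $0$ to $-2/\sqrt3$. These are the slopes of the adjoining pieces, so $\eta$ is concave and $C^1$. The maximum formula for $h$ shows that $U_0$ is convex.

Every $E>s_1/2$ occurs at some point of our curve. At that point $S=4a=4E$, and (3.4) says that $S_s=0$. By concavity of $\sqrt S$, we get $M(E)=4E$. If $E\le s_1/2$, every section lies in the ellipse $p^2/2+x^2/(2s_1)\le E$, because $\eta\le s_1$. This ellipse has area $4E$ and is itself the section at $s_1$. □

3.2. *Removal of the walls.* Fix $T\in(4,8)$ and $s_0\in(s_1,s_2)$, and let $\eta_0:=\eta(s_0)\in(0,s_1)$. For $\delta>0$ put $X:=\sqrt{x^2+\delta^4}$ and

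$$U(x,s):=h(X,\eta(s))+\delta^{-1}\{(x-s)_+^2+(-x-s)_+^2\}+\delta(s-s_0)^2. \tag{3.5}$$

This function is nonnegative, convex and $C^1$, and it grows quadratically. Write $U^R(x,s):=R^{-2}U(Rx,Rs)$. As $R\to\infty$, these functions converge to

$$U^\infty(x,s):=s_+^2/2+\delta^{-1}\{(x-s)_+^2+(-x-s)_+^2\}+\delta s^2,$$

whose only critical point is the origin. The gradients converge locally uniformly, since all the functions are convex and $C^1$. On the open set $\Omega:=\{s_1<s<s_2,\ X<\eta(s)\}$ we have $|x|<s$, so there $U$ is the smooth function

$$U=\frac{x^2+\delta^4}{2\eta(s)}+\delta(s-s_0)^2. \tag{3.6}$$

PROPOSITION 3.2. *The following hold for all small $\delta$.*

(a) *$U$ has exactly one critical point $(0,s_\delta)$. It lies in $\Omega$, and $s_\delta\to s_0$ as $\delta\to0$.*

(b) *Every balanced oscillation of $U^\infty$ has minimal period in $(T/2,T)$.*

(c) *Every balanced oscillation of $U$ either has minimal period in $(T/2,T)$, or lies in $\Omega$ and has $s\ne s_\delta$. In the second case its minimal period is $2\pi\sqrt{\eta(s)}<4$.*

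PROOF. Consider first a critical point or a balanced oscillation of $U$ of energy at most $\eta_0/4$. If $s\le s_1$, then $U_s<0$, which is impossible. If $s\ge s_0$, then $h(X,\eta_0)\le\eta_0/4$, so $X<\eta_0<s$. The middle term of (3.5) then vanishes and $U_s>0$, which is also impossible. Hence $s_1<s<s_0$. Now $h(X,\eta(s))<\eta(s)/2$, so we are in $\Omega$.

Since $\min U\le U(0,s_0)\le\delta^2$, this applies to every critical point. Formula (3.6) gives $x=0$ and $(s-s_0)^2\le\delta$, and strict convexity in $s$ gives uniqueness. This proves (a). By (3.6) again, $U_s(x,s_\delta)>0$ when $(x,s_\delta)\in\Omega$ and $x\ne0$. This proves (c) for energies at most $\eta_0/4$.

Any other balanced oscillation of $U$, and any balanced oscillation of $U^\infty$, rescales without change of period to one of energy $1$ for some $U^R$ with $\sqrt{\eta_0}/2\le R\le\infty$. Since $T/2<4<T$, it suffices to show that the minimal periods $\tau$ of such oscillations tend to $4$ along any sequence with $\delta\to0$ and $R\to\bar R\in(0,\infty]$.

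Along such a sequence $U^R$ converges pointwise to a convex function $\bar U$. For finite $\bar R$ it is $\bar R^{-2}U_0(\bar R\,\cdot)$. For $\bar R=\infty$ it equals $s^2/2$ on $\{|x|\le s\}$ and $+\infty$ elsewhere. In both cases its maximal section area at energy $E$ is $4E$, by Proposition 3.1 or because $\max_s4s\sqrt{2E-s^2}=4E$.

Fix $E>0$, and let $K$ be the convex body $\{p^2/2+\bar U\le E\}$ in $R^3$. The convex sets $\{p^2/2+U^R\le E\}$ eventually contain any given interior point of $K$, and eventually omit any given point outside $K$. They therefore converge to $K$ in the Hausdorff metric, and so lie between homothets of $K$ with ratios tending to $1$. Thus the function $M$ of $U^R$ satisfies $M(E)\to4E$.

Now (3.1), applied at energy $1$, shows that $\tau$ stays bounded. It also shows that any limit point $\bar\tau$ satisfies $2\sqrt{E'}\le2+\bar\tau(E'-1)/4$ for all $E'>0$. Hence $\bar\tau=4$. □

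**4. The potential near the origin.** In this section $n\ge2$, and the period to be avoided is $2\pi$.

PROPOSITION 4.1. *Let $Q(x)=\frac12\sum\lambda_i^0x_i^2$, where $\lambda_1^0>1$ and $0<\lambda_i^0<1$ for $i\ge2$. There is a nonnegative, strongly convex $C^1$ function $W$ on $R^n$ such that:*

(a) *$W=Q$ for $|x|\ge1$, $W(0)=0$, and $W(x)\ge a|x|^2\log^2|x|$ near $0$ for some $a>0$;*

(b) *some neighbourhood of $2\pi$ contains no minimal period of $\ddot x=-\nabla W(x)$.*

4.1. *The construction.* Let $\mu>0$ be small. The constants $C$, and those implied by $O(\cdot)$, are independent of $\mu$. Put $\omega_i:=1+i/(n+1)$. We define a smooth family

$$Q_\sigma(x):=\frac12\sum_{i=1}^n\lambda_i(\sigma)x_i^2+\sum_{j=2}^nm_j(\sigma)\frac{x_1x_j^2}{|x|},\qquad\sigma\in R,$$

with $Q_\sigma=Q$ for $\sigma\le0$. For $j=2,\dots,n$ in turn, the coefficients pass through three stages.

(A$_j$) $\lambda_1$ moves monotonically to $4+\mu$, and $\lambda_j$ to $1-\mu$.

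(B$_j$) $\lambda_1=4+\mu\cos\theta$, $\lambda_j=1-\mu\cos\theta$ and $m_j=\mu\sin\theta$, while $\theta$ runs from $0$ to $\pi$.

(C$_j$) $\lambda_1$ moves monotonically to $\omega_1^2$, and $\lambda_j$ to $\omega_j^2$.

Each stage takes a unit interval of $\sigma$ and uses a fixed smooth transition that is stationary near its ends. Coefficients not mentioned stay constant; in particular $m_j=0$ outside (B$_j$). The stages end at $\sigma_1:=3(n-1)$. For $\sigma\ge\sigma_1$ put

$$\lambda_i(\sigma):=(\omega_i+g(\sigma))^2,$$

where $g$ is smooth and nondecreasing, vanishes for $\sigma\le\sigma_1$, and equals $\sigma$ for large $\sigma$. With $\langle\sigma\rangle:=1+\sigma_+$ we have

$$C^{-1}\langle\sigma\rangle^2\le\lambda_i\le C\langle\sigma\rangle^2,\qquad|\lambda_i'|+|\lambda_i''|\le C\langle\sigma\rangle,\qquad|m_j|+|m_j'|+|m_j''|\le C\mu. \tag{4.1}$$

Define $W(0):=0$ and

$$W(x):=Q_{\sigma(x)}(x),\qquad\sigma(x):=\mu^2\log(1/|x|).$$

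For $x\ne0$, with $\sigma=\sigma(x)$,

$$\nabla W=\nabla Q_\sigma-\mu^2(\partial_\sigma Q_\sigma)\frac x{|x|^2},\qquad W''=\operatorname{diag}(\lambda_i(\sigma))+O(\mu+\mu^2\langle\sigma\rangle). \tag{4.2}$$

So for small $\mu$ the function $W$ is nonnegative, $C^1$ and strongly convex, and it satisfies (a). Also $\langle x,\nabla W\rangle\le3W$, and $\max W\le C\min W$ on each sphere about $0$.

4.2. *Two estimates.* To prove (b) we rescale time. Thus let $x$ be a nonconstant $2\pi$-periodic solution of

$$\ddot x=-\nu\nabla W(x),\qquad|\nu-1|\le\mu^2.$$

We must show that its minimal period is less than $2\pi$. Put $A:=\max|x|$ and $\sigma_0:=\mu^2\log(1/A)$. Integrals in this section are over $[0,2\pi]$.

LEMMA 2. $\int(A/|x|)^{1/2}dt\le C$.

To prove this, let $E$ be the constant $|\dot x|^2/(2\nu)+W(x)$, and put $w:=(|x|^2+\alpha)^{-1/4}$ with $\alpha>0$. Then

$$\frac d{dt}\big(w\langle x,\dot x\rangle\big)\ge\frac12w|\dot x|^2-3\nu wW=\nu w(E-4W).$$

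Hence $E\int w\le4\int wW$. Convexity and the comparison on the sphere of radius $A$ give $W(x)\le CE|x|/A$. So $\int w\le CA^{-1/2}$, and we let $\alpha\to0$.

The lemma allows us to freeze $\sigma$ at $\sigma_0$. Along the solution $\sigma=\sigma_0+\mu^2\Lambda$, where $\Lambda:=\log(A/|x|)\geq0$. By (4.1) and (4.2),

$$\ddot x_1+\nu\,\partial_1Q_{\sigma_0}(x)=Ae_0,\qquad \ddot x_i+\Big(\nu\frac{\partial_iQ_{\sigma_0}(x)}{x_i}+e_i\Big)x_i=0\quad(i\ge2), \tag{4.3}$$

where each error is at most $C\mu^2\langle\sigma_0\rangle(1+\Lambda)^2$ in absolute value. Lemma 2 gives

$$\int|e_i|\,dt\le C\mu^2\langle\sigma_0\rangle. \tag{4.4}$$

The quotient in (4.3) stands for $\lambda_i+2m_ix_1/|x|-\sum_jm_jx_1x_j^2/|x|^3$. If $\sigma_0\ge\sigma_1$, all $m_j$ vanish along the solution. In that case the second equation in (4.3) and the bound (4.4) hold for $i=1$ as well.

LEMMA 3. *If $q\in L^1$ and $\ddot y+qy=0$ has a nonzero $2\pi$-periodic solution, then $\int|q-\omega^2|\,dt\ge2\omega|\sin\pi\omega|$ for every $\omega>0$.*

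Indeed, for nonintegral $\omega$ the periodic Green function of $d^2/dt^2+\omega^2$ is $\cos(\omega(t-\pi))/(2\omega\sin\pi\omega)$ on $[0,2\pi]$. Convolve it with $(\omega^2-q)y$ and take supremum norms.

4.3. *Reduction to an axis.* We claim that for small $\mu$ the solution lies on a coordinate axis, and that this is the $x_1$-axis if $\sigma_0<\sigma_1$.

Suppose first that $\sigma_0\ge\sigma_1$. The difference of any two of the frequencies $\sqrt\nu(\omega_i+g(\sigma_0))$ is at distance at least $1/(2n+2)$ from the integers. So all of them, with at most one exception, are at distance at least $1/(4n+4)$ from the integers. For these the bound in Lemma 3 is at least $\langle\sigma_0\rangle/C$, and (4.4) forces $x_i\equiv0$.

Now suppose that $\sigma_0<\sigma_1$, and let $i\ge2$. If $\sigma_0$ is in none of the stages with index $i$, then $\lambda_i(\sigma_0)$ is $\lambda_i^0$ or $\omega_i^2$. Neither is the square of an integer, and the coefficient in (4.3) differs from $\lambda_i(\sigma_0)$ by $O(\mu)$ in $L^1$. So $x_i\equiv0$ by Lemma 3. If $\sigma_0$ is in (A$_i$) or (C$_i$), then $\lambda_i(\sigma_0)\in[\lambda_i^0,1-\mu]\cup[1+\mu,\omega_i^2]$, and the difference is $O(\mu^2)$. Again $x_i\equiv0$. The remaining case is the resonance.

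LEMMA 4. *If $\mu$ is small and $\sigma_0$ is in stage* (B$_j$), *then $x_j\equiv0$.*

PROOF. Suppose this fails along a sequence $\mu\to0$. All coordinates other than $x_1$ and $x_j$ vanish. Write $X:=x_1/A$ and $Y:=x_j/A=by$, where $b>0$ and $\max|y|=1$. With $R:=\sqrt{X^2+Y^2}$, the partial derivatives of $XY^2/R$ are $f_1$ and $Yf_2$, where

$$f_1(X,Y):=Y^4/R^3,\qquad f_2(X,Y):=X/R+(X/R)^3.$$

Equations (4.3) become

$$\ddot X+4X=-\mu(X\cos\theta+f_1\sin\theta)+O(\mu^2),\qquad \ddot y+y=\mu(\cos\theta-f_2\sin\theta)y+O(\mu^2),$$

with errors measured in $L^1$. Pass to a subsequence and shift time. Then $\theta$ and $b$ converge, and uniformly

$$y\to\cos t,\qquad X\to a_1\cos2t+a_2\sin2t.$$

We keep the same letters for the limits; now $b\ge0$. The limit $(X,Y)$ has supremum norm $1$, so it vanishes at only finitely many times.

Multiply the first equation by $\cos2t$, and the second by $\cos t$ and by $\sin t$. Integrate, divide by $\mu$, and use dominated convergence. The result is

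$$\pi a_1\cos\theta=-\sin\theta\int f_1\cos2t\,dt, \tag{4.5}$$

$$\pi\cos\theta=\sin\theta\int f_2\cos^2t\,dt, \tag{4.6}$$

$$0=\sin\theta\int f_2\sin2t\,dt. \tag{4.7}$$

By (4.6), $\sin\theta>0$.

The function $f_2$ is nondecreasing in $X$ and has the sign of $X$. Pairing $t$ with $-t$, we write the integral in (4.7) as

$$\frac12\int\{f_2(X(t),Y(t))-f_2(X(-t),Y(t))\}\sin2t\,dt.$$

If $a_2\ne0$, the product of this integrand with $a_2$ is nonnegative, and it is positive near $t=\pi/4$. Hence $a_2=0$.

Next pair $t$ with $t+\pi/2$, which changes the sign of $X$. Since $f_1$ is even in $X$ and $f_2$ is odd in $X$,

$$2\int f_1\cos2t\,dt=\int\{f_1(X,b\cos t)-f_1(X,b\sin t)\}\cos2t\,dt,$$

$$2\int f_2\cos^2t\,dt=\int\{f_2(X,b\cos t)\cos^2t-f_2(X,b\sin t)\sin^2t\}\,dt.$$

As $f_1$ increases strictly with $|Y|$, the first integral is positive if $b>0$; it is zero if $b=0$. So (4.5) gives $a_1\cos\theta\le0$. Also $a_1\ne0$: this follows from (4.5) if $b>0$, and from the normalization if $b=0$.

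For $X\ne0$ and $u:=Y^2/X^2$ we have

$$Y^2f_2(X,Y)=X|X|\{(1+u)^{1/2}-(1+u)^{-3/2}\},$$

and the expression in braces increases strictly with $u$. For $b>0$ the second integrand therefore has the sign of $X\cos2t=a_1\cos^22t$. The same is true for $b=0$, when $f_2=2\operatorname{sgn}X$. Now (4.6) gives $a_1\cos\theta>0$, a contradiction. □

This proves the claim. On the axis in question the equation is $\ddot x_i+qx_i=0$, with $q=\nu(\lambda_i(\sigma)-\mu^2\lambda_i'(\sigma)/2)$. Along the solution $\lambda_i\ge\min\{\lambda_1^0,\omega_1^2\}>1$, so $\inf q>1$ for small $\mu$. By Sturm comparison, consecutive zeros of $x_i$ are less than $\pi$ apart. A one-dimensional oscillation closes up after two such intervals, so its minimal period is less than $2\pi$. Proposition 4.1 is proved. □

4.4. *A variant with power growth.*

PROPOSITION 4.2. *For $Q$ as above there is a nonnegative, strongly convex $C^1$ function $W$, equal to $Q$ for $|x|\ge1$, with $W(0)=0$, that satisfies* (V$_0$) *and has the following property. All solutions of $\ddot x=-\nabla W(x)$ of minimal period $2\pi$ lie in an open ball on which $W-\lambda|x|^2/2$ is convex, for some $\lambda>1$.*

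PROOF. Repeat the construction with $g(\sigma)=e^\sigma$ for large $\sigma$. Then $W\ge a|x|^{2-2\mu^2}$ near $0$. The $\lambda_i$ remain comparable to one another, and $|\lambda_i'|+|\lambda_i''|\le C\lambda_i$. Thus $W''=\operatorname{diag}(\lambda_i)+O(\mu\lambda_1)$. Strong convexity, the $C^1$ regularity and Lemma 2 follow as before.

If $\sigma_0<\sigma_1$, the errors in (4.3) are at most $C\mu^2(1+\Lambda)e^{2\mu^2\Lambda}\le C\mu^2(A/|x|)^{1/2}$. So (4.4) still holds, and the argument of §4.3 shows that the minimal period is less than $2\pi$. The other solutions lie in the closed ball $|x|\le e^{-\sigma_1/\mu^2}$. On a slightly larger ball all $\lambda_i\ge\omega_1^2>1$, which gives the asserted convexity. □

**5. Trajectories of prescribed period.**

PROOF OF THEOREM 1.1. Choose $\gamma$ with $T<\kappa_n\gamma/\sqrt{2v(\gamma)}$, and apply Proposition 2.1 or 2.2. For $n=1$, start the solution at a turning point. □

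PROOF OF THEOREM 1.2. For $n=1$ take $V=x^2/2+|x|^{3/2}$. Then $T_1=1$, and by Sturm comparison no minimal period exceeds $2\pi$.

Let $n\ge2$. By (3.2) we can choose $T\in(4,8)$ and $\gamma\in(s_1,s_2)$ with

$$T<c\sqrt{\gamma/2}. \tag{5.1}$$

Choose $s_0\in(\gamma,s_2)$ so that $T$ is not a multiple of $2\pi\sqrt{\eta(s_0)}$. Then fix $\delta$ so small that Proposition 3.2 holds and

$$T\text{ is not a multiple of }2\pi\sqrt{\eta(s_\delta)},\qquad U(\gamma,s_\delta)<\gamma. \tag{5.2}$$

The last inequality can be achieved because $U(\gamma,s_\delta)\to h(\gamma,\eta_0)<\gamma$.

Write points of $R^n$ as $z=(x,y)\in R\times R^{n-1}$, and set

$$F(x,Y):=U(x,s_\delta+Y_1)-\min U+\frac12\sum_{i=2}^{n-1}Y_i^2,\qquad V_\varepsilon(x,y):=F(x,\varepsilon y).$$

Near $0$ the function $V_\varepsilon$ is smooth. Its quadratic part $Q$ has Hessian

$$\operatorname{diag}\big(1/\eta(s_\delta),\ \varepsilon^2U_{ss}(0,s_\delta),\ \varepsilon^2,\dots,\varepsilon^2\big).$$

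Let $\omega:=2\pi/T$. The first entry exceeds $\pi^2/4>\omega^2$, and for small $\varepsilon$ the others lie in $(0,\omega^2)$. Apply Proposition 4.1 to $Q/\omega^2$, and let $W$ be $\omega^2$ times the resulting potential. Then $W=Q$ outside the unit ball, and $W$ has no minimal period near $T$.

Let $\chi$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. For $0<\rho<\varepsilon$ define

$$V(z):=V_\varepsilon(z)+\chi(z/\rho)\,(Q-V_\varepsilon)(z)+\rho^4(W-Q)(z/\rho^2).$$

Thus $V=\rho^4W(z/\rho^2)$ for $|z|\le\rho$, and $V=V_\varepsilon$ for $|z|\ge2\rho$. On $|z|\le3\rho$, the function $V$ differs from $\rho^4W(z/\rho^2)$ by a smooth function with Hessian $O(\rho)$. The modulus of strong convexity of $\rho^4W(z/\rho^2)$ does not depend on $\rho$. Also $\nabla V-\nabla V_\varepsilon=O(\rho^2)$. For each $\varepsilon$ we can therefore fix $\rho$ so small that $V$ is convex and

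$$|\nabla V-\nabla V_\varepsilon|\le\varepsilon^3\rho\quad\text{everywhere}. \tag{5.3}$$

This $V$ satisfies the basic hypotheses and the logarithmic lower bound. As $\varepsilon\to0$ we have $v(\gamma)\to F(\gamma,0)<\gamma$, by (5.2). So for small $\varepsilon$ we have $T_1\ge\sqrt{\gamma/2}$, and $T<cT_1$ by (5.1).

LEMMA 5. *For small $\varepsilon$, every solution of $\ddot z=-\nabla V(z)$ whose minimal period is within $\varepsilon$ of $T$ stays in the ball $|z|\le\rho$.*

Suppose not. Then along a sequence $\varepsilon\to0$ there are solutions $z=(x,y)$, of minimal periods $T_\varepsilon\to T$, that leave this ball. Put $Y:=\varepsilon y$, $Z:=(x,Y)$ and $A:=\max|Z|\ge\varepsilon\rho$. With $F^A:=A^{-2}F(A\,\cdot)$, inequality (5.3) gives

$$\ddot x/A=-F^A_x(Z/A)+O(\varepsilon^2),\qquad\ddot Y/A=-\varepsilon^2\{F^A_Y(Z/A)+O(\varepsilon)\}. \tag{5.4}$$

We may assume that $A\to\bar A\in[0,\infty]$. Then $F^A\to F^{\bar A}$ locally in $C^1$. Here $F^0$ is the quadratic part of $F$ at $0$, and $F^\infty=U^\infty(x,Y_1)+\frac12\sum_{i\ge2}Y_i^2$. In every case the origin is the only critical point of $F^{\bar A}$.

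By (5.4), a subsequence of $Z/A$ converges locally in $C^1$ to a $T$-periodic pair $(\bar x,\bar Y)$ of supremum norm $1$, with $\bar Y$ constant. Integrating the second equation of (5.4) over a period before passing to the limit, we obtain

$$\ddot{\bar x}=-F_x^{\bar A}(\bar x,\bar Y),\qquad\int_0^TF_Y^{\bar A}(\bar x,\bar Y)\,dt=0.$$

It follows that $\bar Y_i=0$ for $i\ge2$, and that $\bar x$ is not constant. Its minimal period is $T/k$ for some integer $k\ge1$, and so does not lie in $(T/2,T)$.

The case $\bar A=0$ is excluded by (5.2), and the case $\bar A=\infty$ by Proposition 3.2(b). In the remaining case $\bar A\bar x$ and $\bar s:=s_\delta+\bar A\bar Y_1$ form a balanced oscillation of $U$. By Proposition 3.2(c), it lies in $\Omega$, $\bar s\ne s_\delta$, and $T/k=2\pi\sqrt{\eta(\bar s)}<4$. In particular $k\ge2$.

Put $w(t):=z(t+T_\varepsilon/k)-z(t)$. Since $\varepsilon y_1$ tends to a nonzero constant, the segments from $z(t)$ to $z(t)+w(t)$ eventually avoid the ball $|z|\le2\rho$. Near these segments $V=V_\varepsilon$, and (3.6) applies. Hence

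$$\ddot w+Bw=o(1)\,w,\qquad B:=\operatorname{diag}\big((2\pi k/T_\varepsilon)^2,0,\dots,0\big),$$

where $o(1)$ is a matrix tending uniformly to zero. The Fourier coefficients of $w$ vanish at all indices divisible by $k$, including $0$ and $\pm k$. Therefore $\|\ddot w+Bw\|_2\ge(2\pi/T_\varepsilon)^2\|w\|_2$, and $w\equiv0$ for small $\varepsilon$. This contradicts the minimality of $T_\varepsilon$ and proves the lemma.

Fix a small $\varepsilon$. A solution that stays in $|z|\le\rho$ is a dilate of a solution for $W$ with the same minimal period. So a neighbourhood of $T$ contains no minimal period of (N). □

PROOF OF THEOREM 1.3. Construct $V$ and $T$ in the same way, with Proposition 4.2 in place of Proposition 4.1. Then $V$ satisfies (V$_0$), and $T<cT_1$. Lemma 5 remains valid, because its proof used only (5.3) and the equality $V=V_\varepsilon$ for $|z|\ge2\rho$. Thus all solutions of minimal period $T$ lie in an open ball on which $V-\lambda|z|^2/2$ is convex, for some $\lambda>\omega^2$.

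Suppose that $(x,p)$ solves one of the problems $P_T^\gamma$. Under the basic hypotheses and (V$_0$), Propositions 3.1, 3.3 and 3.6 of [**2**] assert that a translate $z$ of $x$ solves (N), has minimal period $T$, and satisfies $\ddot z=\dot p$. Strong convexity near this orbit gives, for all small $w$ and uniformly in $t$,

$$V^*(-\dot p+w)\le V^*(-\dot p)+\langle z,w\rangle+|w|^2/(2\lambda).$$

Let $\xi:=e\sin\omega t$, with $e\in R^n$ small and nonzero. The arc $(x+\xi,\ p+\dot\xi-\dot\xi(0))$ is feasible. When the last inequality is inserted in $J_T$, the terms linear in $\xi$ cancel, and

$$J_T\big(x+\xi,\ p+\dot\xi-\dot\xi(0)\big)-J_T(x,p)\le\frac12\Big(\frac{\omega^2}\lambda-1\Big)\int_0^T|\dot\xi|^2dt<0.$$

This contradicts the choice of $(x,p)$. □

REFERENCES

1. J. C. Alexander and J. A. Yorke, *Global bifurcations of periodic orbits*, Amer. J. Math. **100** (1978), 263–292.
2. F. H. Clarke, *Periodic solutions of Hamilton's equations and local minima of the dual action*, Trans. Amer. Math. Soc. **287** (1985), 239–251.
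3. F. H. Clarke and I. Ekeland, *Hamiltonian trajectories having prescribed minimal period*, Comm. Pure Appl. Math. **33** (1980), 103–116.
4. I. Ekeland and H. Hofer, *Periodic solutions with prescribed minimal period for convex autonomous Hamiltonian systems*, Invent. Math. **81** (1985), 155–188.
5. R. Jin and G. Lu, *Representation formula for symmetric symplectic capacity and applications*, arXiv:1903.00678.
6. L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed., Pergamon Press, Oxford, 1976.
7. J. Mallet-Paret and J. A. Yorke, *Snakes: oriented families of periodic orbits, their sources, sinks, and continuation*, J. Differential Equations **43** (1982), 419–450.
8. E. Neduv, *Prescribed minimal period problems for convex Hamiltonian systems via Hofer–Zehnder symplectic capacity*, Math. Z. **236** (2001), 99–112.
9. R. Schneider, *Convex bodies: the Brunn–Minkowski theory*, 2nd ed., Cambridge Univ. Press, Cambridge, 2014.
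10. A. A. Zevin, *On the prescribed-period problem for autonomous Hamiltonian systems*, Electron. J. Differential Equations **1998**, No. 05, 1–9.
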